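# Counting Strategy Revisions under Bayesian Beliefs in Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as Bayesian-CFR update a posterior over payoff types while they compute an equilibrium, so the game being solved keeps changing. We ask how many times a strategy profile must be revised if its exploitability under the current posterior is never to exceed $\epsilon$. We answer this for two-player zero-sum games with payoffs in $[0,1]$ and any number of types. First, if one player has $n$ pure strategies and the opponent is unrestricted, the worst-case expected number of revisions is $n^{1/\epsilon+o(1)}$ for every fixed $\epsilon\in(0,1)$. A weighted form of fictitious play attains this bound. Second, if the player moves $d$ times, with $b$ signals and $b$ actions per move, the number is $\exp(\Theta_d((\ln b)^{2d}/\epsilon))$. For a general decision tree of size $S$ it is $\exp(S^{\Theta(1)})$. Finally, for $n\times n$ games and small $\epsilon$ it is $\Theta(n^2/\epsilon^2)$. All lower bounds hold with conditionally i.i.d. observations.

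## 1 Introduction

In a game with incomplete information, payoffs depend on a type that the players learn about from observations. Every observation changes the posterior, and with it the game whose equilibrium they want. A new strategy is expensive to compute and deploy, so it matters how often one is needed.

Counterfactual regret minimization (CFR) [2] solves a fixed game. Against a best-responding opponent, its iteration count is polynomial in the size of one player's decision tree, however large the opponent is [3]. Zhang, Imani and Lan [1] combine CFR with posterior updates. Their regret bound for Bayesian-CFR again depends on one player's tree and does not grow with the number of types. Does the effort of *remaining in equilibrium* while the posterior moves obey a bound of this kind?

Existing tools do not settle the question. Neyman's entropy argument [4] gives a bound that grows with the number of types, and a variance argument gives one that grows with the opponent's size. Changes of mind have been counted for a single posterior probability [5] and for a single Bayesian decision maker [6]. Work on time-varying games [7, 8] bounds regret or equilibrium gaps along a given sequence of games. To our knowledge, the number of revisions forced by Bayesian learning in a game has not been studied.

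In this paper, we show that one player's tree does bound the number of revisions, and we determine the growth rate. With $n$ pure strategies it is polynomial, with exponent exactly $1/\epsilon$. One private signal before the move already makes it superpolynomial in the size of the tree. Each further move multiplies its logarithm by about $\ln^2 b$. If both players have $n$ actions and $\epsilon$ is small, the zero-sum structure saves only a constant factor over re-solving whenever a payoff entry moves.

Our algorithm is fictitious play [9] with harmonic weights on past best responses. Harmonic weights and their analysis through the Hilbert transform appear in the work of Fishelson and Mohri on online calibration [10], and are sharpened in [11]. We claim no novelty for the weights or for the classical analytic estimates. Our lower bounds use random labels at many time scales, in the spirit of Peng's calibration lower bound [12], and protocols that find the first difference between two strings [13, 14, 15]. The contributions are the reduction from equilibrium tracking to an inequality that holds type by type, and the games showing how tight that reduction is.

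## 2 Background

### 2.1 Extensive-Form Bayesian Games

We consider a finite two-player zero-sum game with perfect recall. A type $\theta$ is drawn from a prior on a finite set $\Theta$, and Player 1 receives $u_\theta(z)\in[0,1]$ at terminal history $z$. We write $i,j$ for pure strategies, $x,y$ for mixed strategies, and $u_\theta(x,y)$ for the expected payoff.

Private information such as cards is part of the tree. Information about $\theta$ arrives through public observations $O^t=(h_1,\dots,h_t)$. The **posterior game** and its **exploitability** are

$$u_t=\sum_{\theta}Pr(\theta\mid O^t)\,u_\theta,\qquad \mathrm{ex}_t(x,y)=\max_i u_t(i,y)-\min_j u_t(x,j).$$

Let $v_t$ be the value of $u_t$. If $\mathrm{ex}_t(x,y)\le\epsilon$, then $(x,y)$ is an $\epsilon$-Bayesian Nash equilibrium under the current belief, and each strategy guarantees $v_t$ to within $\epsilon$.

### 2.2 Bayesian Regret and Strategy Revisions

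The regret minimized in [1] weights each round by the posterior held in that round. Exploitability in the current game corresponds to weighting every round by the latest posterior. The two are treated as equivalent in [1], but they can differ. Suppose a player earns 1 for guessing a uniform bit $\theta$ that is disclosed in round $T$. Uniform play has average regret $1/(2T)$ in the first sense and $1/2$ in the second. We therefore work with exploitability directly.

An **$\epsilon$-tracker** chooses $(x_t,y_t)$ from $O^t$ and its own coins so that, almost surely, $\mathrm{ex}_t(x_t,y_t)\le\epsilon$ for all $t\ge0$. A **revision** is a time at which the profile changes. For a class $\mathcal C$ of games, define

$$\mathrm{Rev}(\mathcal C,\epsilon)=\sup\ \inf_{\epsilon\text{-trackers}}\mathbb E[\text{total number of revisions}].$$

The supremum is over games in $\mathcal C$, type sets, priors and observation processes. The tracker knows all of these and has unlimited computing power. We study four classes.

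- $\mathsf{Row}(n)$: Player 1 has at most $n$ pure strategies.
- $\mathsf{Stage}(d,b)$: Player 1 moves $d$ times. Each time she sees one of at most $b$ signals and takes one of at most $b$ actions.
- $\mathsf{Tree}(S)$: Player 1 has at most $S$ sequences, meaning pairs of an information set and an action, plus the empty sequence.
- $\mathsf{Square}(n)$: the game is an $n\times n$ matrix game.

Player 2 is unrestricted in the first three classes.

## 3 Harmonic Fictitious Play

This section gives the algorithm, bounds its total work, and shows that the exponent in the bound is optimal. Proofs and pseudo-code are in the appendix.

### 3.1 Updating the Strategy: One Inequality for All Types

The algorithm stores a list of pure profiles $(i_0,j_0),(i_1,j_1),\dots$, the first of which is arbitrary. With $k$ profiles stored, it plays

$$\bar x_k=\frac1{H_k}\sum_{s=0}^{k-1}\frac{i_s}{k-s},\qquad \bar y_k=\frac1{H_k}\sum_{s=0}^{k-1}\frac{j_s}{k-s},\qquad H_k=\sum_{m=1}^k\frac1m, \tag{1}$$

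where pure strategies are read as point masses. While $\mathrm{ex}_t(\bar x_k,\bar y_k)>\epsilon$, it appends best responses $i_k$ to $\bar y_k$ and $j_k$ to $\bar x_k$ in the current game $u_t$. Each such addition is an **iteration**. We call the algorithm HFP.

Let $\Lambda$ be the least number such that

$$\sum_{\substack{0\le k,s<P\\ k\ne s}}\frac{u_\theta(i_k,j_s)}{k-s}\le\Lambda P \tag{2}$$

for every type $\theta$, every $P\ge1$ and every list of pure profiles.

**Theorem 3.1.** *HFP is an $\epsilon$-tracker. Its expected number of iterations over all time is at most $2e^{\Lambda/\epsilon}$.*

The weighted gains of the best responses add up to the left side of (2). That inequality holds for each type separately, so the proof never has to compare posteriors at different times.

**Lemma 3.2.** *In $\mathsf{Row}(n)$, $\Lambda\le\ln(10n)$.*

### 3.2 Forcing Revisions

Order $[B]^D$ lexicographically. For $\alpha<\beta$, let $\ell(\alpha,\beta)$ be the first position where the two strings differ.

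A **locator** of width $r$ is a finite interaction between Player 1 and a randomized referee who holds a hidden string $\alpha\in[B]^D$. In her last move, Player 1 names at most $r$ positions in $[D]$. The locator has **success** $\rho$ if, for every $\beta$, she has a mixed strategy $\pi_\beta$ that names $\ell(\alpha,\beta)$ with probability at least $\rho$ against every $\alpha<\beta$.

**Lemma 3.3.** *Take a locator of width $r$ and success $\rho<1$, and an integer $q$ such that $\eta=rB/q$ satisfies $\rho\ge\epsilon+3\eta$. There is a Bayesian game with the following properties.*

1. *Player 1 has the decision tree of the locator, except that her last move also attaches an element of $[q]$ to each named position.*
2. *The value falls from at least $\rho$ to at most $\eta$ on $B^D$ separate occasions.*
3. *Every $\epsilon$-tracker moves Player 1's strategy by at least $\eta$ in total variation at least $(B^D-1)/2$ times in expectation.*

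The simplest locator has no interaction and names $r$ positions at random. It already matches the upper bound.

**Theorem 3.4.** *For every fixed $\epsilon\in(0,1)$, as $n\to\infty$,*

$$n^{1/\epsilon-o(1)}\le\mathrm{Rev}(\mathsf{Row}(n),\epsilon)\le2(10n)^{1/\epsilon}.$$

*The upper bound holds for all $n$ and $\epsilon$.*

Doob's inequality allows a $[0,1]$-valued martingale $O(1/\epsilon)$ expected crossings of an interval of length $\epsilon$. The corresponding statement for the value of a game is as follows.

**Corollary 3.5.** *Fix $\epsilon\in(0,1)$. Over $\mathsf{Row}(n)$ and all intervals of length $\epsilon$, the supremum of the expected number of downcrossings by $v_t$ is $n^{1/\epsilon+o(1)}$.*

## 4 Extending the Bounds to Other Games

### 4.1 Games with Several Moves

A decision tree can have exponentially many pure strategies, so Lemma 3.2 is weak for trees. The next lemma replaces it, and the algorithm is unchanged.

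**Lemma 4.1.** *There is an absolute constant $C$ such that $\Lambda\le(C\ln b)^{2d}$ in $\mathsf{Stage}(d,b)$ for $b\ge2$. In $\mathsf{Tree}(S)$, $\Lambda\le\frac\pi2\sqrt S$.*

**Theorem 4.2.** *For each $d\ge1$ there is $c_d>0$ such that, for $0<\epsilon\le1/4$ and $b\ge b_0(d,\epsilon)$,*

$$\exp\!\big(c_d(\ln b)^{2d}/\epsilon\big)\le\mathrm{Rev}(\mathsf{Stage}(d,b),\epsilon)\le2\exp\!\big((C\ln b)^{2d}/\epsilon\big).$$

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for $\epsilon\in(0,1)$ and $S\ge S_0(\epsilon)$,*

$$\exp(S^c)\le\mathrm{Rev}(\mathsf{Tree}(S),\epsilon)\le2\exp\!\big(\pi\sqrt S/(2\epsilon)\big).$$

In the lower bounds, signals and actions serve as messages in a search for $\ell(\alpha,\beta)$. The case $d=1$ already rules out any tracker whose number of revisions is polynomial in one player's numbers of information sets and actions.

### 4.2 Games with Two Small Players

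The games above give Player 2 far more actions than Player 1. A different construction handles players of equal size.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for $n\ge4$ and $0<\epsilon\le10^{-5}$,*

$$c\,n^2/\epsilon^2\le\mathrm{Rev}(\mathsf{Square}(n),\epsilon)\le n^2/\epsilon^2.$$

In this game each player mixes a slowly changing action with a quickly changing one. The equilibrium visits $\Omega(n^2)$ supports, and on each it is sensitive to a payoff entry that is still uncertain.

## 5 Analytical Evaluation

We compare the results with elementary methods. All comparisons are proved, and we report no experiments.

**Comparison with baselines.** Appendix E derives the first three rows of Table 1. Only HFP has a bound that stays finite when both the type set and the opponent grow.

| Method | Setting | Expected revisions, at most |
|---|---|---|
| Switch when more than $\epsilon$ behind | no opponent | $1/\epsilon$ |
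| Re-solve when the posterior moves | any game | $2\ln\lvert\Theta\rvert/\epsilon^2$ |
| Re-solve when an entry moves | $n\times m$ | $nm/\epsilon^2$ |
| HFP | $n\times m$, any $m$ | $2(10n)^{1/\epsilon}$ |

*Table 1: Revision bounds for four methods.*

**Ablation.** The weights in (1) matter. In a matrix game, CFR outputs the plain average of its iterates, and that choice is exponentially more costly.

**Proposition 5.1.** *Fix $\epsilon\in(0,1)$. On the games of Theorem 3.4, any $\epsilon$-tracker that outputs the plain average of all its iterates so far needs $\exp(n^{1/\epsilon-o(1)})$ iterates in expectation, however they are chosen.*

The product likelihood assumed in [1] does not make tracking easier.

**Proposition 5.2.** *All lower bounds above hold with observations that are i.i.d. given the type.*

## 6 Conclusion

We determined how the number of strategy revisions forced by Bayesian learning grows in four classes of zero-sum games. One player's decision tree always bounds this number, but the bound can be far larger than the cost of solving a fixed game. These are worst-case results, and Table 1 shows that the lower bounds require very large type sets. The exact power of $S$ in Theorem 4.3 remains open, as does the general-sum case.

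## References

[1] Z. Zhang, M. Imani, T. Lan. Modeling other players with Bayesian beliefs for games with incomplete information. arXiv:2405.14122.

[2] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.

[3] M. Johanson, N. Bard, N. Burch, M. Bowling. Finding optimal abstract strategies in extensive-form games. AAAI 2012.

[4] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164.

[5] J. Leike, M. Hutter. Indefinitely oscillating martingales. arXiv:1408.3169.

[6] V. B. Nguyen. Prescribed Bayesian efficiency under lifetime adjustment costs. arXiv:2611.25311.

[7] A. Rivera Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723.

[8] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. arXiv:2301.11241.

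[9] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

[10] M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

[11] Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

[12] B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.

[13] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.

[14] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[15] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.* 42, 2013.

[16] E. M. Stein, G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8, 1959.

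[17] L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[18] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.* 39, 1991.

[19] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

## Appendix A. Proof of Theorem 3.1

Let $N\le\infty$ be the number of iterations. Let $\tau_k$ be the time at which $(i_k,j_k)$ is appended, with $\tau_k=\infty$ if $k>N$. For $1\le k\le N$ and the realized type $\theta$, put

$$G_k=H_k\big[u_\theta(i_k,\bar y_k)-u_\theta(\bar x_k,j_k)\big]=\sum_{s<k}\frac{u_\theta(i_k,j_s)-u_\theta(i_s,j_k)}{k-s}.$$

Fix $M$ and let $P=1+\min(N,M)$. Then $\sum_{k=1}^{P-1}G_k$ is the left side of (2), so it is at most $\Lambda P$ on every sample path.

The event $\{\tau_k=t\}$ is determined by $O^t$, and on this event so are the profiles numbered $0,\dots,k$. Conditioning on $O^t$ replaces $u_\theta$ by $u_t$, and hence

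$$\mathbb E[G_k\mathbf 1_{\tau_k=t}]=H_k\,\mathbb E[\mathrm{ex}_t(\bar x_k,\bar y_k)\mathbf 1_{\tau_k=t}]\ge\epsilon H_k\Pr(\tau_k=t).$$

Summing over $t$ and $k\le M$ gives $\epsilon\,\mathbb E\sum_{k=1}^{P-1}H_k\le\Lambda\,\mathbb EP$. Now

$$\sum_{k=1}^{P-1}H_k=P(H_P-1)\ge P\ln(P/2),$$

and the last function is convex. Jensen's inequality gives $\epsilon\ln(\mathbb EP/2)\le\Lambda$. Letting $M\to\infty$, we get $\mathbb EN\le2e^{\Lambda/\epsilon}$. In particular $N$ is finite almost surely, so the loop ends at every time and HFP is an $\epsilon$-tracker. ∎

The proof also applies when the observations depend on the strategies played.

## Appendix B. Proofs of Lemmas 3.2 and 4.1

Fix a type and a list of profiles, and put $U_{ks}=u_\theta(i_k,j_s)\in[0,1]$.

**Passing to the Hilbert transform.** Define

$$\mathcal Hf(w)=\mathrm{p.v.}\int\frac{f(w')}{w'-w}\,dw',\qquad\kappa_m=\int_0^1\mathcal H\mathbf 1_{[m,m+1)}(w)\,dw.$$

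Then $\kappa_0=0$ and $\kappa_{-m}=-\kappa_m$. For $m\ge1$, Jensen's inequality gives $\kappa_m\ge1/m$. Direct integration gives $\kappa_m=\phi(m+1)-2\phi(m)+\phi(m-1)$ with $\phi(w)=w\ln w$. By telescoping, $\sum_{m\ge1}(\kappa_m-1/m)=1-\gamma<1/2$, where $\gamma$ is Euler's constant.

Replacing $1/(k-s)$ by $\kappa_{k-s}$ in (2) can decrease only the terms with $k<s$, and by at most $P/2$ in total. Suppose $U_{ks}=\langle f_k,g_s\rangle$ for vectors $f_k,g_s$, and let $f=\sum_{k<P}f_k\mathbf 1_{[k,k+1)}$. Then

$$\sum_{k\ne s}\frac{U_{ks}}{k-s}\le\frac P2+\sum_{s<P}\int_s^{s+1}\langle\mathcal Hf(w),g_s\rangle\,dw. \tag{3}$$

**Proof of Lemma 3.2.** We use a one-sided form of the Stein–Weiss identity [16]. If $E$ is a finite union of bounded intervals and $\lambda>0$, then

$$|\{\mathcal H\mathbf 1_E>\lambda\}|=|E|/\sinh\lambda. \tag{4}$$

To verify it, write $E$, up to endpoints, as a union of intervals $(a_m,b_m)$ with disjoint closures. Then $\mathcal H\mathbf 1_E=\ln|1+F|$, where

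$$1+F(w)=\prod_m\frac{w-b_m}{w-a_m},\qquad F(w)=\sum_m\frac{c_m}{a_m-w}.$$

The residues show that $c_m>0$, and the expansion at infinity shows that $\sum c_m=|E|$. Boole's lemma states that such a function satisfies $|\{F>\mu\}|=|\{F<-\mu\}|=\sum c_m/\mu$ for $\mu>0$. So the left side of (4) equals $|E|/(e^\lambda-1)+|E|/(e^\lambda+1)$, which proves (4).

In (3), take $f_k$ to be the unit vector of $i_k$ and $g_s=u_\theta(\cdot,j_s)\in[0,1]^n$. The coordinates of $f$ are indicators of sets $E_1,\dots,E_n$ that partition $[0,P)$. The sum of integrals in (3) is at most

$$\sum_{i=1}^n\int_0^P(\mathcal H\mathbf 1_{E_i})^+\le\sum_{i=1}^n\Big(\frac Pn+\int_{1/n}^\infty\frac{|E_i|}{\sinh\lambda}\,d\lambda\Big)=P\Big(1+\ln\coth\frac1{2n}\Big).$$

Since $\coth\frac1{2n}\le2n+\frac1{6n}\le2.2n$ and $2.2e^{3/2}<10$, we get $\Lambda\le\ln(10n)$. ∎

**Proof of Lemma 4.1 for $\mathsf{Stage}(d,b)$.** For a finite-dimensional normed space $Y$, let $h_p(Y)$ be the norm of $\mathcal H$ on $L^p(\mathbb R;Y)$. The Benedek–Calderón–Panzone theorem [17, Theorem 5.6.1] gives an absolute constant $C_0$ such that

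$$h_p(Y)\le C_0\max\{p,(p-1)^{-1}\}\,h_r(Y)\qquad\text{for all }p,r\in(1,\infty). \tag{5}$$

The additive kernel constant in that theorem has been absorbed, using $h_r(Y)\ge\pi$.

Take $p=2+\ln b$. The norms of $\ell_\infty^b(Y)$ and $\ell_p^b(Y)$ agree within a factor $e$, and $h_p(\ell_p^b(Y))=h_p(Y)$ by Fubini's theorem. Applying (5) twice,

$$h_2(\ell_\infty^b(Y))\le e\,h_2(\ell_p^b(Y))\le2eC_0\,h_p(Y)\le2eC_0^2\,p\,h_2(Y).$$

The same bound holds for $\ell_1^b(Y)$, using the exponent conjugate to $p$.

Index coordinates by Player 1's full strings of signals and actions $\sigma=(o_1,a_1,\dots,o_d,a_d)\in[b]^{2d}$. If necessary, duplicate actions and extend strategies to strings that never occur. Let $X$ have the norm

$$\|f\|_X=\max_{o_1}\sum_{a_1}\cdots\max_{o_d}\sum_{a_d}|f(\sigma)|.$$

Starting from $h_2(\mathbb R)=\pi$, we obtain $h_2(X)\le\pi(2eC_0^2p)^{2d}$.

Let $f_k$ be the indicator of the strings consistent with $i_k$, so $\|f_k\|_X=1$. Let $g_s(\sigma)\ge0$ be the sum of $u_\theta(z)$ over terminal histories with string $\sigma$, weighted by the reach probabilities of chance and $j_s$. Then $U_{ks}=\langle f_k,g_s\rangle$, and backward induction gives

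$$\|g_s\|_{X^*}=\sum_{o_1}\max_{a_1}\cdots\sum_{o_d}\max_{a_d}g_s(\sigma)=\max_iu_\theta(i,j_s)\le1.$$

By Cauchy–Schwarz, the integrals in (3) total at most $\int_0^P\|\mathcal Hf\|_X\le h_2(X)P$. Thus $\Lambda\le\frac12+h_2(X)\le(C\ln b)^{2d}$. ∎

**Proof of Lemma 4.1 for $\mathsf{Tree}(S)$.** In sequence form, $u_\theta-\frac12$ is linear in Player 1's realization vector in $\mathbb R^S$. So the matrix $(U_{ks}-\frac12)$ has rank at most $S$. Its Frobenius norm is at most $P/2$, so its trace norm is at most $P\sqrt S/2$.

The matrix with entries $1/(k-s)$ and zero diagonal has operator norm at most $\pi$ by Hilbert's inequality, and its entries sum to zero. Pairing the two matrices gives $\Lambda\le\frac\pi2\sqrt S$. ∎

With Theorem 3.1, these lemmas prove the upper bounds in Theorems 3.4, 4.2 and 4.3.

## Appendix C. Proofs of the Lower Bounds from Locators

### C.1 Proof of Lemma 3.3

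**Types.** Choose an integer $R$ with $1-1/R\ge\rho$. The type consists of independent uniform variables:

- a label $\xi(w)\in[q]$ for every nonempty string $w$ over $[B]$ of length at most $D$;
- a key $\zeta_\alpha\in[R]$ for every $\alpha\in[B]^D$.

**Game.** Player 2 secretly picks $(\alpha,c)\in[B]^D\times[R]$. Chance plays the referee with input $\alpha$. In her last move, Player 1 attaches a guess $z_\ell\in[q]$ to each position $\ell$ that she names. She receives 1 if $c\ne\zeta_\alpha$, or if

$$z_\ell=\xi(\alpha_1\cdots\alpha_{\ell-1}a)\quad\text{for some named }\ell\text{ and some }a>\alpha_\ell.$$

Otherwise she receives 0. Only the payoffs depend on the type.

**Observations.** Go through $\beta\in[B]^D$ in increasing order. Step $\beta^-$ discloses the labels of all prefixes of $\beta$, including $\beta$ itself. The next step, $\beta^+$, discloses $\zeta_\beta$.

**The value at step $\beta^-$ is at least $\rho$.** Let Player 1 follow $\pi_\beta$ and guess $z_\ell=\xi(\beta_1\cdots\beta_\ell)$. If $\alpha<\beta$, she wins whenever she names $\ell(\alpha,\beta)$, which has probability at least $\rho$. If $\alpha\ge\beta$, the key $\zeta_\alpha$ is still uniform, so her payoff is at least $1-1/R\ge\rho$.

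**The value at step $\beta^+$ is at most $\eta$.** Let Player 2 play $j^\beta=(\beta,\zeta_\beta)$. A string $\beta_1\cdots\beta_{\ell-1}a$ with $a>\beta_\ell$ is not a prefix of any $\alpha\le\beta$, so its label is still uniform. A pure strategy of Player 1 and the referee's coins determine the named positions and guesses. By a union bound, every pure strategy earns at most $rB/q=\eta$ against $j^\beta$.

**Revisions.** Let $\beta$ have successor $\beta'$. Let $x$ and $x'$ be Player 1's strategies at steps $\beta^+$ and $\beta'^-$, and let $u'$ be the posterior game at the latter step. By the tower property and the previous paragraph, $\mathbb E\,u'(x,j^\beta)\le\eta$. Markov's inequality gives $u'(x,j^\beta)\le2\eta$ with probability at least $1/2$.

On the other hand, $u'(x',j^\beta)\ge\rho-\epsilon\ge3\eta$. So with probability at least $1/2$, the total variation distance between $x$ and $x'$ is at least $\eta$. Summing over the $B^D-1$ choices of $\beta$ finishes the proof. ∎

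### C.2 Lower Bound in Theorem 3.4

Set

$$r=\lceil\sqrt{\ln n}\rceil,\quad D=\lfloor r/\epsilon\rfloor-1,\quad q=\lfloor(n/D)^{1/r}\rfloor,\quad B=\Big\lfloor\frac{\epsilon q}{3rD}\Big\rfloor.$$

For large $n$ we have $r<D$. Player 1 names one of the $D$ cyclic intervals of length $r$ in $[D]$. Choosing it uniformly gives success $\rho=r/D<1$, and $\rho-\epsilon\ge\epsilon/D\ge3\eta$.

In the game of Lemma 3.3 she has $Dq^r\le n$ pure strategies. Moreover,

$$D\ln B\ge\Big(\frac r\epsilon-2\Big)\Big(\frac{\ln n}r-O_\epsilon(\ln r)\Big)=\frac{\ln n}\epsilon-O_\epsilon\big(\sqrt{\ln n}\,\ln\ln n\big).$$

Hence $(B^D-1)/2\ge n^{1/\epsilon-o(1)}$. For later use, note that $\eta=\Theta_\epsilon(1/r)$. ∎

### C.3 Lower Bound in Theorem 4.2

We use a bounded-round search by hashing, of the kind used for the greater-than problem [13]. Set

$$G=\Big\lfloor\frac1{4\epsilon}\Big\rfloor,\quad L=\Big\lfloor\frac{\ln b}{2\ln(8d)}\Big\rfloor,\quad D=GL^{2d-1},\quad B=\lfloor b^{1/4}\rfloor,\quad q=B^2,\quad r=1.$$

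Let $\psi$ be a function from prefixes to $[8d]$, known to both parties. Split $[D]$ into $G$ intervals of length $L^{2d-1}$. The referee picks one uniformly as the current interval.

The parties then exchange $2d-1$ alternating messages, with the referee first and last. Under $\pi_\beta$, Player 1 uses $\beta$ as her string.

- The sender names the current interval and splits it into $L$ equal pieces. For each piece, the sender transmits $\psi$ of its own prefix ending at the right endpoint of that piece.
- The receiver compares these values with its own. The first piece with a mismatch becomes the current interval. If there is no mismatch, the first piece is used.

After the last message the interval is a single position, which Player 1 names. In total she receives $d$ signals and makes $d$ moves. In the game she may send any message of the correct format.

Fix $\alpha<\beta$, and consider the $2d-1$ nested pieces that contain $\ell(\alpha,\beta)$. At the right endpoint of each, the prefixes of $\alpha$ and $\beta$ differ. Call $\psi$ *good* for $(\alpha,\beta)$ if it separates all these pairs of prefixes. Prefixes ending before $\ell(\alpha,\beta)$ agree, so the search succeeds whenever $\psi$ is good and the starting interval contains $\ell(\alpha,\beta)$.

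A uniformly random $\psi$ is good with probability at least $1-(2d-1)/(8d)\ge3/4$. Following Newman [18], draw $M=\lceil16D\ln B\rceil$ independent functions. By Hoeffding's inequality, fewer than half are good for a given pair with probability at most $e^{-M/8}\le B^{-2D}$. There are fewer than $B^{2D}$ pairs, so some fixed list has at least half of its functions good for every pair.

The referee picks $\psi$ uniformly from this list and includes its index in the first message. The success is $\rho=1/(2G)\in[2\epsilon,1/2]$.

Both $M$ and $D$ are polylogarithmic in $b$. For large $b$, each message therefore has at most $MD(8d)^L\le MD\sqrt b\le b$ values, and the last move has $Dq\le b$ values. Also $3\eta=3/B\le\epsilon$. Lemma 3.3 applies. Since $G\ge1/(8\epsilon)$, we have $D\ln B=\Omega_d((\ln b)^{2d}/\epsilon)$. ∎

### C.4 Lower Bound in Theorem 4.3

We use the following result of [14], in the form given in [15]. There is a public-coin protocol with $O(\log(D/\delta))$ bits of communication that, on distinct inputs in $\{0,1\}^D$, outputs their first differing position with probability at least $1-\delta$.

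Take $\delta=(1-\epsilon)/4$. By Hoeffding's inequality and a union bound over input pairs, there is a list of $O(D/\delta^2)$ coin sequences on which every pair has error at most $2\delta$. The referee announces a uniform index into this list, the parties run the protocol, and Player 1 names its output.

This is a locator with $B=2$, $r=1$ and $\rho=1-2\delta=\epsilon+2\delta$. With $q=\lceil3/\delta\rceil$ we have $3\eta\le2\delta$, so Lemma 3.3 forces $(2^D-1)/2$ revisions. Player 1 has $O_\epsilon(D^{C_1})$ sequences for an absolute constant $C_1$. Taking $D$ as large as $S$ permits proves the claim with $c=1/(2C_1)$. ∎

## Appendix D. Proof of Theorem 4.4

The upper bound is the third row of Table 1, proved in Appendix E. For the lower bound, let $r=\lfloor n/4\rfloor$ and $J=\lfloor10^{-5}/\epsilon\rfloor$.

**Types.** The type consists of uniform signs $\zeta_s$ and $\xi_{s,k}$ for $s,k\in[r]$, and one random walk for each pair $(s,k)$, all independent. Each walk starts at 0 and takes fair steps of $\pm1/(4J)$. It stops on reaching $\pm1/4$ or after $J^2$ steps, whichever comes first. Let $W_{s,k}$ be its final position.

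If $p$ is the probability of ending at $\pm1/4$, the expected number of steps is at least $J^2p$ by optional stopping. It is also at least $J^2(1-p)$. So it is at least $J^2/2$.

**Game.** Each player has slow actions $\mathrm{sl}(s,c)$ and fast actions $\mathrm{fa}(k,c)$, with $s,k\in[r]$ and $c=\pm1$. Duplicate actions if necessary to reach $n$. Player 1's payoffs are:

| | $\mathrm{sl}(s',c')$ | $\mathrm{fa}(k',c')$ |
|---|---|---|
| $\mathrm{sl}(s,c)$ | $1+7[\operatorname{sgn}(s-s')+2c\zeta_s-2c'\zeta_{s'}]$ | $2-2c'\xi_{s,k'}$ |
| $\mathrm{fa}(k,c)$ | $2c\xi_{s',k}-2+W_{s',k}$ | $1+\operatorname{sgn}(k-k')$ |

They lie in $[-34,36]$. We work on this scale, where the permitted exploitability is $\epsilon'=70\epsilon$.

**Observations.** For $s=1,\dots,r$, first disclose $\zeta_s$. Then, for $k=1,\dots,r$, disclose $\xi_{s,k}$ followed by the steps of walk $(s,k)$, one at a time.

**Equilibrium during walk $(s,k)$.** Let $w\in[-\frac14,\frac14]$ be the current position, which is the posterior mean of $W_{s,k}$. Undisclosed signs and unstarted walks have posterior mean zero. Write $u$ for the posterior game, and put

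$$\mathrm{sl}^*=\mathrm{sl}(s,\zeta_s),\qquad\mathrm{fa}^*=\mathrm{fa}(k,\xi_{s,k}),\qquad v=\frac1{2-w}\ge\frac49.$$

On the starred actions the game is $\begin{pmatrix}1&0\\w&1\end{pmatrix}$. Define

$$x^*=v\,[(1-w)\,\mathrm{sl}^*+\mathrm{fa}^*],\qquad y^*=v\,[\mathrm{sl}^*+(1-w)\,\mathrm{fa}^*].$$

For any other slow row against $\mathrm{sl}^*$, the bracket in the payoff table has posterior mean at most $-1$. For $\mathrm{sl}^*$ against any other slow column, it has posterior mean at least $1$. Substitution gives:

| Action $a$ | $u(a,y^*)/v$ | $u(x^*,a)/v$ |
|---|---|---|
| $\mathrm{sl}^*$ or $\mathrm{fa}^*$ | $1$ | $1$ |
| any other slow action | $\le-6+4(1-w)\le-1$ | $\ge8(1-w)-\frac{17}4\ge\frac74$ |
| $\mathrm{fa}(k',c)$ with $k'<k$ | $\le\frac14$ | $\ge2$ |
| $\mathrm{fa}(k',c)$ with $k'>k$ | $-2w\le\frac12$ | $2(1-w)\ge\frac32$ |
| $\mathrm{fa}(k,-\xi_{s,k})$ | $-3$ | $4(1-w)+1\ge4$ |

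So the value is $v$, and every unstarred row earns at most $v/2$ against $y^*$.

**Every step forces a revision.** Suppose $x$ guarantees $v-\epsilon'$. Let $\mu$ be its mass on unstarred rows and $\varphi$ its mass on $\mathrm{fa}^*$.

- Against $y^*$, we get $v-\epsilon'\le v-\mu v/2$. Hence $\mu\le\frac92\epsilon'$.
- Against $\mathrm{fa}^*$, no row earns more than 4, so $v-\epsilon'\le\varphi+4\mu$. Hence $\varphi\ge v-19\epsilon'$.
- Against $\mathrm{sl}^*$, no row earns more than 1, so $v-\epsilon'\le1-(1-w)\varphi$. Since $1-v=(1-w)v$, we get $\varphi\le v+\frac43\epsilon'$.

Thus $|\varphi-v|\le19\epsilon'$. One step of the walk changes $v$ by at least

$$\frac1{4J}\Big(\frac49\Big)^2=\frac4{81J}>2660\,\epsilon=38\epsilon'.$$

No strategy can therefore serve both before and after a step. The expected number of revisions is at least $r^2J^2/2=\Omega(n^2/\epsilon^2)$. ∎

## Appendix E. Remaining Proofs

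**Proof of Corollary 3.5.** The lower bound follows from Lemma 3.3(2) with the parameters of Appendix C.2.

For the upper bound, fix an interval $[a,a+\epsilon]$ and a horizon $T$. Run HFP with threshold $\epsilon-\delta$, where $\delta=\epsilon/\ln n$, and let $N$ be its number of iterations. Whenever a downcrossing can begin, so that $v_t\ge a+\epsilon$, freeze an optimal $x^*$ and HFP's current $y$. Follow the martingale $u_t(x^*,y)$ until $v_t\le a$ or $t=T$. The total increment over these disjoint periods has mean zero.

Each period starts at a payoff of at least $a+\epsilon$. A completed downcrossing with no revision ends at a payoff of at most $a+\epsilon-\delta$, so it contributes at most $-\delta$. At most $N$ completed downcrossings contain a revision, and at most one period is incomplete. Each of these contributes at most 1. The expected number of downcrossings is therefore at most $(2\,\mathbb EN+1)/\delta\le n^{1/\epsilon+o(1)}$, uniformly in $T$. ∎

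**Baselines in Table 1.** With no opponent, switch to a best action whenever the current one is more than $\epsilon$ worse. The posterior payoff of the held action stays in $[0,1]$. It changes by martingale increments and by a gain exceeding $\epsilon$ at each switch. So at most $1/\epsilon$ switches are expected.

An exact equilibrium keeps exploitability at most $\epsilon$ until some entry moves by more than $\epsilon/2$. Re-solve at those times. Along stopping times, the squared increments of each entry have expected sum at most $1/4$. Each re-solve contributes more than $\epsilon^2/4$ for some entry, which gives $nm/\epsilon^2$.

Alternatively, re-solve when the posterior moves by more than $\epsilon/2$ in total variation. By Pinsker's inequality, each such move has relative entropy above $\epsilon^2/2$. As in [4], these relative entropies have expected sum at most $\ln|\Theta|$, which gives $2\ln|\Theta|/\epsilon^2$. ∎

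**Proof of Proposition 5.1.** The averages of the first $k$ and the first $k'\ge k$ iterates are within $1-k/k'$ in total variation. A move of size $\eta$ therefore multiplies the number of iterates by at least $e^\eta$. By Lemma 3.3(3) and Jensen's inequality, the expected number of iterates is at least $\exp(\eta(B^D-1)/2)$. With the parameters of Appendix C.2, this is $\exp(n^{1/\epsilon-o(1)})$. ∎

**Proof of Proposition 5.2.** Each construction discloses messages $m_1,\dots,m_T$ that are functions of the type, padded to a fixed length $T$. We apply Shamir's secret sharing [19]. Encode the messages in a finite field $\mathbb F$ with $|\mathbb F|>T$. Enlarge the type by polynomials $p_1,\dots,p_T$, where $p_k$ has degree less than $k$, constant term $m_k$, and independent uniform remaining coefficients.

An observation is $(w,p_1(w),\dots,p_T(w))$ for a fresh uniform $w\in\mathbb F\setminus\{0\}$. These observations are i.i.d. given the enlarged type. Once $k\le T$ distinct points have appeared, they determine $p_1,\dots,p_k$. The observed values of the later polynomials are uniform and independent of the original type. So the posterior of the original type is exactly its law given $m_1,\dots,m_k$. The lower-bound proofs apply at the almost surely finite times when new points appear. ∎

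## Appendix F. Pseudo-code

```
Harmonic Fictitious Play (threshold ε)
  store any pure profile (i_0, j_0);  k ← 1
  for t = 0, 1, 2, ...
      form the posterior game u_t from O^t
      loop
          (x, y) ← the harmonic averages (1) of the k stored profiles
          i ← a best response to y in u_t
          j ← a best response to x in u_t
          if u_t(i, y) − u_t(x, j) ≤ ε then exit loop
          store (i_k, j_k) ← (i, j);  k ← k + 1
      play (x, y)
```
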